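# Sublinear Approximation for Ridesharing with Stop Constraint on Inverse Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuters with a common destination can share cars, but every driver has a fixed route, a limited number of seats and a limit on the number of pick-up stops. Gu, Liang and Zhang gave $\frac{K+2}{2}$-approximation algorithms for minimizing the number of drivers, where $K$ is the largest capacity. We study the setting of their main algorithm, in which the serve relation is given by an inverse tree. For every $0<\varepsilon\le1$ we obtain ratio $1+\varepsilon K$ in time $2^{O(\varepsilon^{-1}\log^3(2/\varepsilon))}$ times a polynomial in the input size. This gives ratio $O(K(\log\log K)^3/\log K)$ in polynomial time, which is optimal up to a power of $\log\log K$ under the Exponential Time Hypothesis. The same bounds hold for the total travel distance when the routes are consistent, as unique shortest paths are. For the number of drivers with arbitrary fixed routes, we obtain ratio $1+(K+1)/e$ and show that ratio $o(K)$ is impossible in polynomial time unless P = NP.

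## 1 Introduction

In ridesharing of personal vehicles, every participant owns a car and may either drive or ride with someone else. A coordinator chooses the drivers and assigns the other participants to them. Two natural goals are to minimize the number of drivers and to minimize the distance they travel.

Gu, Liang and Zhang [11, 12, 13] related the complexity of these problems to five conditions:

1. The trips share a destination, or they share a source.
2. No driver makes a detour.
3. Every trip has one preferred path.
4. Every driver accepts at least as many stops as the vehicle has passenger seats.
5. The trips share one time window.

We consider the *ridesharing problem with stop constraint*, in which Conditions (1)–(3) and (5) hold but Condition (4) may fail. It is shown in [13] that neither objective has a constant-factor approximation unless P = NP. That paper also gives $\frac{K+2}{2}$-approximation algorithms for the number of drivers, where $K$ is the largest capacity. Its main algorithm takes as input an inverse tree describing which trips can serve which. We call such instances *tree instances*. Its other algorithms allow arbitrary preferred paths and adapt the local search of Kutiel and Rawitz [16] for maximum carpool matching. The refined guarantee of [16] for bounded capacities also leads to a leading term $K/2$. We know of no later improvement of this term.

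Our results, for an instance of size $M$, are as follows.

1. For tree instances and $0<\varepsilon\le1$, the number of drivers can be approximated within $1+\varepsilon K$ in time $2^{O(\varepsilon^{-1}\log^3(2/\varepsilon))}M^{O(1)}$ (Theorem 5.1). In polynomial time this gives ratio
$$O\!\left(\frac{K(\log\log K)^3}{\log K}\right)$$
(Corollary 5.1). Both statements also hold for the total travel distance if the preferred paths are consistent, as defined in Section 2.
2. For both objectives, this ratio is optimal up to a power of $\log\log K$ under the Exponential Time Hypothesis (ETH). Under Gap-ETH, ratio $o(K/\log K)$ is impossible in polynomial time. Achieving ratio $K^{1-\alpha}$ is NP-hard for every fixed $\alpha\in(0,1)$ (Theorem 3.1).
3. For arbitrary preferred paths, the number of drivers can be approximated in polynomial time within $1+Ke^{-K/(K+1)}\le1+(K+1)/e$ (Theorem 4.1). The first expression is below $\frac{K+2}{2}$ for every $K\ge3$. Here a ratio linear in $K$ is unavoidable unless P = NP (Theorem 3.2).

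Our improvements concern the approximation ratio. Our algorithms are much slower than the quadratic-time algorithm of [13].

**Related work and techniques.** The combination of seat and stop limits resembles class-constrained packing [22] and packing splittable items with cardinality constraints [3, 7]. Approximation schemes are known for scheduling with tree assignment restrictions [21]. They are also known for vehicle routing on trees [15, 18], where adaptive rounding is used inside a dynamic program.

We use several established ideas: linear grouping [8], the binary-counter schedule for merging summaries [2], acyclic splitting of items [3], rounding of basic solutions [17], and independent rounding of a configuration LP [9]. Our reductions amplify their gap by scaling capacities, as in [13].

The main difficulty is that the number of passengers collected at one stop ranges over $\log K$ scales. Recording all these scales in a dynamic program does not give polynomial time. We show that a nearly optimal solution can be described using very few group sizes at each place in the tree.

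Section 2 gives the definitions and Section 3 proves the lower bounds. Section 4 treats arbitrary preferred paths. Section 5 presents the main algorithm, and Section 6 concludes.

## 2 Preliminaries

An instance $(G,R)$ consists of a road network $G$ with nonnegative edge lengths and a set $R=\{1,\dots,l\}$ of trips. Its size is $M\ge l$. We take all trips to have destination $D$; the case of a common source is symmetric. Table 1 lists the parameters that matter under Conditions (1)–(3) and (5).

| Parameter | Meaning |
|---|---|
| $s_i$ | source of trip $i$ |
| $P_i$ | preferred path from $s_i$ to $D$ |
| $n_i$ | number of passenger seats |
| $\delta_i$ | largest acceptable number of pick-up stops |

*Table 1: Parameters of a trip.*

Trip $i$ *can serve* a set $C\subseteq R$ with $i\in C$ if

- $|C|\le n_i+1$,
- the source of every trip of $C$ lies on $P_i$, and
- the trips of $C$ have at most $\delta_i$ distinct sources other than $s_i$.

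A *solution* $(S,\sigma)$ consists of a set $S$ of drivers and a partition $(\sigma(i))_{i\in S}$ of $R$ such that each $i\in S$ can serve $\sigma(i)$. Its total travel distance is the sum of the lengths of the paths $P_i$, $i\in S$.

Let $K=\max_i n_i$. The case $K=0$ is trivial and capacities can be truncated at $l-1$, so our algorithms assume $1\le K<l$. Logarithms without a base are binary.

A *node* is a location that is the source of some trip. We write $\mathrm{node}(i)$ for the node of trip $i$. The sets of trips starting at a node $\mu$ and in a set $U$ of nodes are $R(\mu)$ and $R(U)$. An *inverse tree* is a tree whose arcs are directed towards one sink.

**Definition 2.1.** An instance is a *tree instance* if there is a disjoint union $\Gamma$ of inverse trees on its nodes such that $s_j$ lies on $P_i$ exactly when $\Gamma$ has a path, possibly empty, from $\mathrm{node}(i)$ to $\mathrm{node}(j)$.

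The graph $\Gamma$ is the simplified meta graph of [13]. The preferred paths are *consistent* if $P_j$ is a final part of $P_i$ whenever $s_j$ lies on $P_i$. Unique shortest paths are consistent. Consistent paths give a tree instance: join each node to the next node on its path.

**Definition 2.2.** A *monotone cost* on a tree instance assigns a rational $c_\mu\ge0$ to each node, with $c_\nu\ge c_\mu$ for every arc $(\nu,\mu)$ of $\Gamma$. The cost of a set $S$ of drivers is $c(S)=\sum_{i\in S}c_{\mathrm{node}(i)}$.

The number of drivers is a monotone cost. So is the total travel distance when the paths are consistent.

For the lower bounds we use the problem Gap-3SAT$(d,\zeta)$. Its input is a formula with $m$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in at least one and at most $d$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\zeta m$ clauses. We use the following theorem and hypotheses.

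- **Quasilinear PCP theorem** [1, 4], with the occurrence reduction of [20]. There are constants $d,\zeta,b>0$ such that 3SAT with $m_0$ clauses reduces in polynomial time to Gap-3SAT$(d,\zeta)$ with $m=O(m_0\log^b m_0)$ clauses.
- **ETH** implies that 3SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ [14].
- **Gap-ETH** [5, 19], together with [20], implies that for some constants $d,\zeta,\alpha_0>0$, Gap-3SAT$(d,\zeta)$ cannot be solved in time $O(2^{\alpha_0m})$.

## 3 Inapproximabilities for the stop constraint

### 3.1 Tree instances

Take an instance of Gap-3SAT$(d,\zeta)$ with $m$ clauses and $n\le3m$ variables, and an integer $Z\ge1$. Put $\beta=m+3^{d+1}$ and $W=2\beta(d+2)$.

Give the clauses distinct integer *codes* $\kappa_1,\dots,\kappa_m\in(\beta,2\beta]$ such that, for each variable, the codes of the clauses containing it have distinct subset sums. This can be done greedily. A new code must avoid fewer than $m$ earlier codes, and at most $3^d$ signed sums of earlier codes for each variable of its clause. For a literal $y$, let $\kappa(y)$ be the sum of the codes of the clauses containing $y$.

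Construct a ridesharing instance as follows.

- The network contains a path $u_1,\dots,u_m,z,D$, and a vertex $v_x$ adjacent to $u_1$ for each variable $x$.
- The vertices $v_x$, $u_j$ and $z$ have *targets* $W$, $\kappa_j$ and $nW-\sum_j\kappa_j>0$, respectively. A vertex with target $a$ is the source of $Za$ trips with capacity and stop limit zero.
- For each literal $y\in\{x,\bar x\}$ there is a *filler car* of weight $W-\kappa(y)>2\beta$. There is also an *occurrence car* of weight $\kappa_j$ for each clause $j$ containing $y$. A car of weight $a$ is a trip with capacity $Za$ and stop limit one. It starts at a private leaf adjacent to $v_x$.
- The edge $\{z,D\}$ has length $m+2$, and all other edges have length one.

The network is a tree, so the preferred paths are determined and consistent. Their lengths lie in $[m+2,2m+4]$. The cars of each literal have total weight $W$, so the total weight of all cars equals the sum of the targets. The instance has size polynomial in $mZ$, and
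$$Z\le K\le WZ=O(mZ). \tag{3.1}$$

**Lemma 3.1.** *If the formula is satisfiable, there is a solution with at most $9m$ drivers. If every assignment violates at least $\zeta m$ clauses, every solution has at least $\zeta mZ/(2d)$ drivers.*

*Proof.* Take a satisfying assignment. Let all cars of the false literal of $x$ stop at $v_x$. For each clause $j$, let its occurrence car for one true literal stop at $u_j$. Let all other cars stop at $z$. Every target is met exactly, so only the cars drive. There are at most $2n+3m\le9m$ of them.

Now take any solution. Assign each car to the vertex where it stops, or to $z$ if it does not stop. Call a vertex *exact* if the weight assigned to it equals its target, and let $I$ be the number of vertices with a target that are not exact. The differences between targets and assigned weights are integers with sum zero. Hence the positive differences sum to at least $I/2$, and at least $ZI/2$ trips of capacity zero are drivers.

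Suppose $v_x$ is exact. Only the cars of $x$ and $\bar x$ pass $v_x$. Their occurrence cars weigh at most $2\beta d<W$ in total, and their two fillers together weigh more than $W$. So exactly one filler stops at $v_x$, say that of the literal $y$. The occurrence cars stopping there have total weight $\kappa(y)$. Since subset sums are distinct, they are precisely the occurrence cars of $y$. Set $y$ to false. Set the variables whose vertices are not exact arbitrarily.

If $u_j$ is exact, then exactly one car stops there, and it is an occurrence car of clause $j$. If the vertex of its variable is also exact, its literal is true. Thus at most $dI$ clauses are violated, and $I\ge\zeta m/d$. ∎

**Theorem 3.1.** *The following hold both for the number of drivers and for the total travel distance, even when $G$ is a tree and every $\delta_i\le1$.*

*(a) For every fixed $\alpha\in(0,1)$, approximation within $K^{1-\alpha}$ is NP-hard.*

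*(b) Under ETH, there is a constant $C$ such that no polynomial-time algorithm has ratio $O\big(K/(\log K\,(\log\log K)^C)\big)$.*

*(c) Under Gap-ETH, no polynomial-time algorithm has ratio $o(K/\log K)$. Moreover, no algorithm achieves ratio $1+\varepsilon K$ for all $\varepsilon\in(0,1]$ in time $2^{o(1/\varepsilon)}M^{O(1)}$.*

*Proof.* By Lemma 3.1 and the bounds on the path lengths, any ratio below $\zeta Z/(36d)$ for either objective decides the gap problem. We choose $Z$ in each case and use (3.1).

(a) Take $Z=m^r$ for a fixed integer $r>1/\alpha$. The reduction is polynomial, and $K^{1-\alpha}=O(m^{(r+1)(1-\alpha)})=o(Z)$.

(b) Start from a 3SAT formula with $m_0$ clauses and apply the quasilinear PCP theorem. Take $Z=2^{\lceil m_0/\log m_0\rceil}$ and $C=b+2$. The stated ratio is then $O(Z/\log m_0)=o(Z)$, and the total running time is $2^{o(m_0)}$.

(c) Given a polynomial-time algorithm, take $Z=2^{\lceil\alpha m\rceil}$ with a constant $\alpha>0$ small enough that the total running time is $O(2^{\alpha_0m})$. Then $K/\log K=O(Z)$, so ratio $o(K/\log K)$ decides the gap problem. For the second statement, take a constant $Z>72d/\zeta$ and $\varepsilon=1/K$. The ratio is $2$ and $1/\varepsilon=O(m)$. ∎

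### 3.2 Arbitrary preferred paths

**Theorem 3.2.** *There is a constant $\rho>0$ such that, for every sufficiently large fixed $K$, it is NP-hard to approximate the number of drivers within $\rho K$ on instances with arbitrary preferred paths and capacities at most $K$.*

*Proof.* Change the roads and paths in the construction. After leaving its source, an occurrence car of variable $x$ in clause $j$ follows $v_x,u_j,z,D$. A filler car follows $v_x,z,D$. Every trip of capacity zero uses a direct edge to $D$.

Only the occurrence cars of clause $j$ now pass $u_j$. The proof of Lemma 3.1 therefore needs only distinct subset sums at each variable, and no longer needs globally distinct codes. We can take $\beta=3^{d+1}+1$, which makes $W$ a constant. With $Z=\lfloor K/W\rfloor$, all capacities are at most $K$, and the gap is $\zeta Z/(18d)=\Omega(K)$. ∎

**Remark 3.1.** The relation "$i$ can serve $j$" is transitive in these instances, because cars are served only by themselves and all other trips serve only themselves. So, unless P = NP, the inverse tree in Section 5 cannot be replaced by transitivity alone.

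## 4 An approximation algorithm for arbitrary preferred paths

We apply the configuration LP method of [9]. There is a variable $x_{i,C}\ge0$ for each trip $i$ and each set $C$ that $i$ can serve. The program is
$$\min\sum_{i,C}x_{i,C}\qquad\text{subject to}\qquad\sum_{(i,C):\,j\in C}x_{i,C}=1\quad(j\in R).$$
Its value is at most the minimum number of drivers.

To separate the dual, we are given a price for each trip and must find, for each $i$, a set of largest total price that $i$ can serve. At each node of $P_i$, such a set can be taken to contain some number of the highest-priced trips other than $i$. A dynamic program over these nodes, recording the seats and stops used, finds it in polynomial time. The ellipsoid method [10] therefore gives an optimal solution with polynomial support.

**Algorithm 1.**

1. Solve the LP.
2. Independently for each $i$, choose the set $C$ with probability $x_{i,C}$, and choose nothing with the remaining probability.
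3. Make every trip that chose a set a driver, and remove it from all other chosen sets. Keep each other covered trip in exactly one chosen set.
4. Let each uncovered trip drive alone.

**Theorem 4.1.** *For the ridesharing problem with stop constraint, the number of drivers can be approximated within $1+Ke^{-K/(K+1)}\le1+(K+1)/e$ in deterministic polynomial time.*

*Proof.* Removing passengers preserves feasibility, so Algorithm 1 returns a solution. Put $y_j=\sum_Cx_{j,C}\le1$, and write the LP value as $\bar yl=\sum_jy_j$. Every set has at most $K+1$ trips, so $\bar y\ge1/(K+1)$.

The probabilities with which the trips $i\ne j$ cover $j$ sum to $1-y_j$. Hence $j$ is uncovered with probability at most $\varphi(1-y_j)$, where $\varphi(a)=ae^{-a}$. On $[0,1]$ this function is concave, increasing and at most $1/e$. The expected number of drivers is therefore at most
$$\bar yl+l\varphi(1-\bar y)\le\bar yl\left(1+(K+1)\,\varphi\Big(\frac K{K+1}\Big)\right)=\bar yl\left(1+Ke^{-K/(K+1)}\right).$$
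The expectation can be computed exactly after any of the choices have been fixed. The method of conditional expectations thus removes the randomness. ∎

## 5 A sublinear approximation algorithm for tree instances

We minimize an arbitrary monotone cost. The components of $\Gamma$ are independent, so assume that $\Gamma$ is one inverse tree. Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer.

The algorithm cuts $\Gamma$ into paths that form a tree of small depth. A dynamic program then chooses the drivers and a short description of the free seats leaving each path. Finally, this description is turned into a solution.

### 5.1 The algorithm

**Rounding the costs.** Let $c_{\max}$ be the largest cost, which we may assume is positive. The optimum is at least $c_{\max}$ by monotonicity. Round each cost up to the nearest value $c_{\max}(1+\varepsilon)^{-j}$ with integer $0\le j\le\lceil\log_{1+\varepsilon}(l/\varepsilon)\rceil$. A cost $c_\mu$ becomes at most $(1+\varepsilon)c_\mu+\varepsilon c_{\max}/l$, so the optimum grows by a factor of at most $1+2\varepsilon$. The rounded cost is monotone, and $c$ denotes it from now on.

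**Sizes.** For $0<\eta<1$, let
$$Q(\eta)=\{\lceil(1+\eta)^j\rceil:j=0,1,\dots\}\cap[1,l].$$
This set has $O(\eta^{-1}\log l)$ elements. Rounding an integer $a\in[1,l]$ down to $Q(\eta)$ decreases it by at most $\eta a$.

The set of *sizes* is $T=Q(\varepsilon)\cap[1,K]$. A size $t$ is *small* if $t\le\varepsilon K$, and *large* otherwise. The number $N_0$ of large sizes is $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Segments.** Let $A^*_\mu$ be the set of nodes that have a path to $\mu$, including $\mu$. Put $L_\mu=|R(A^*_\mu)|$ and $\gamma=\varepsilon/|T|$. The *level* of $\mu$ is $\lfloor\log_{1+\gamma}L_\mu\rfloor$. Let $h$ be twice the sum of the number of distinct levels and the number of distinct costs.

**Lemma 5.1.** *The nodes can be partitioned in polynomial time into directed paths, called segments, such that:*

*(a) all nodes of a segment $\pi$ have the same cost $c_\pi$;*

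*(b) every directed path of $\Gamma$ meets at most $h$ segments;*

*(c) if $\pi$ has at least two nodes, then $|R(\pi)|\le\gamma L_\mu$ for every $\mu\in\pi$.*

*Proof.* Keep the arcs whose ends have equal level and equal cost. If two kept arcs entered a node $\mu$ of level $j$, then $L_\mu\ge2(1+\gamma)^j\ge(1+\gamma)^{j+1}$, which is impossible. So the kept arcs partition the nodes into directed paths.

Split each such path $\mu_1,\dots,\mu_k$ into the segment $\{\mu_1\}$ and, if $k\ge2$, the segment $\{\mu_2,\dots,\mu_k\}$. The latter holds at most $L_{\mu_k}-L_{\mu_1}\le\gamma L_{\mu_1}$ trips. This gives (a) and (c). Both level and cost are monotone along a directed path, which gives (b). ∎

A segment $\pi'$ is a *child* of $\pi$ if the arc leaving the last node of $\pi'$ enters $\pi$. The segments thus form a tree. Its root contains the sink and has depth zero, and every segment has depth at most $h-1$. We write $A^*_\pi$ for $A^*_\mu$, where $\mu$ is the last node of $\pi$. It is the union of the segments in the subtree of $\pi$.

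**Vectors.** All vectors below belong to $\mathbb Z^T$, and $\|x\|=\sum_t|x_t|$. We regard a nonnegative vector $x$ as a multiset with $x_t$ *units* of size $t$. A group of $t$ passengers collected at one stop will be represented by $t$ units of size $t$, and so will the seats reserved for it.

A unit of size $s$ *covers* a unit of size $t$ if $s=t$, or if $s\le t$ and both sizes are small. This relation is transitive. It reflects the fact that a passenger in a larger group uses a smaller share of a stop.

For a small size $t$, put $x[t]=\sum_{s\le t}x_s$. Define the *deficit*
$$\operatorname{def}(x)=\sum_{t\text{ large}}\max\{x_t,0\}+\max\big(\{0\}\cup\{x[t]:t\text{ small}\}\big).$$
It is subadditive and at most $\|x\|$, so $|\operatorname{def}(x)-\operatorname{def}(y)|\le\|x-y\|$. Write $y\preceq x$ if $\operatorname{def}(y-x)=0$. This relation is transitive and is preserved by addition. For $x\ge0$, put
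$$\operatorname{seat}(x)=\sum_{t\text{ large}}t\lceil x_t/t\rceil+\sum_{t\text{ small}}x_t,\qquad
\operatorname{stop}(x)=\sum_{t\text{ large}}\lceil x_t/t\rceil+\sum_{t\text{ small}}x_t/t.$$

**Lemma 5.2.** *Let $x,y,x^1,\dots,x^k$ be nonnegative vectors.*

*(a) A maximum matching of the units of $y$ to covering units of $x$ leaves exactly $\operatorname{def}(y-x)$ units of $y$ unmatched.*

*(b) If $y\preceq\sum_jx^j$, then $y=\sum_jy^j$ for some nonnegative vectors $y^j\preceq x^j$.*

*(c) If $y\preceq x$, then $\|y\|\le\|x\|$, $\operatorname{seat}(y)\le\operatorname{seat}(x)$ and $\operatorname{stop}(y)\le\operatorname{stop}(x)$.*

*Proof.* Each large size is matched separately. A set of small units of $y$ whose largest size is $t$ has at most $y[t]$ members and exactly $x[t]$ neighbors. The set of all units of $y$ of size at most $t$ has $y[t]$ members and at most $x[t]$ neighbors. So (a) follows from the deficiency form of Hall's theorem.

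For (b), match all units of $y$, and let $y^j$ consist of those matched into $x^j$. For (c), note that large units are matched to units of equal size, and small units to small units of no greater size. ∎

**The binary tree.** Build a rooted tree $B$ with $O(l)$ vertices, each with at most two children.

- For each node $\mu$, build a balanced binary *node tree*. It has one *trip leaf* for each $i\in R(\mu)$, and one *demand leaf*.
- For each segment $\pi$, join the roots of its node trees and the exit vertices of its children by a balanced binary tree. Add a new vertex above the root of this tree. This is the *exit vertex* of $\pi$.

Let $B_\pi$ be the set of vertices built for $\pi$ and its nodes. It contains the exit vertex of $\pi$, but not those of its children. It has at most $H=2\lceil\log(l+1)\rceil+2$ layers.

**Definition 5.1.** A *labeling* gives a vector $x_u$ to each vertex $u$ of $B$, and an integer $b_u\in[0,l]$ to each vertex of a node tree, subject to the following rules.

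- **(L1)** At the leaf of trip $i$, write $(x_u,b_u)=(p_i,a_i)$. Then $p_i\ge0$. Either $a_i=0$ and $p_i=0$, or
$$a_i\ge1,\qquad a_i+\operatorname{seat}(p_i)\le n_i+1,\qquad\operatorname{stop}(p_i)\le\delta_i.$$
- **(L2)** At the demand leaf of $\mu$, write $(x_u,b_u)=(-g_\mu,r_\mu)$ and $m_\mu=\min\{r_\mu,\lfloor\varepsilon K\rfloor\}$. Then $g_\mu\ge0$. Either all units of $g_\mu$ are large and $\operatorname{seat}(g_\mu)\le r_\mu$, or $g_\mu$ has at most $m_\mu$ units, each of size at most $m_\mu$.
- **(L3)** In the node tree of $\mu$, the integer at each inner vertex is the sum of those at its children, and the integer at the root is $|R(\mu)|$.
- **(L4)** The vector $x_\pi$ at the exit vertex of each segment $\pi$ is nonnegative.

Here $a_i$ counts the people, including the driver, who start in vehicle $i$. The integer $r_\mu$ counts those left waiting at $\mu$. The vectors $p_i$ and $g_\mu$ describe the seats offered and requested.

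Each vertex has a *charge*, given in Table 2. The *value* of a labeling is $\sum_\pi c_\pi\sum_{u\in B_\pi}\operatorname{charge}(u)$.

| Vertex | Charge |
|---|---|
| leaf of trip $i$ | $1+2\varepsilon K$ if $a_i\ge1$, and $0$ otherwise |
| demand leaf of $\mu$ | $r_\mu-\Vert g_\mu\Vert$ |
| any other vertex $u$ | $\operatorname{def}\big(x_u-\sum_{v\text{ child of }u}x_v\big)$ |

*Table 2: Charges in a labeling.*

Set
$$J=\lceil\log(h+1)\rceil,\qquad q=\frac{J+1}{\varepsilon},\qquad N=N_0+(J+1)(q+1),\qquad\eta=\frac{\varepsilon}{4Hh}.$$
A labeling is *sparse* if every $x_u$ has at most $N$ nonzero coordinates, each with absolute value in $Q(\eta)$.

**Algorithm 2.**

1. Round the costs, compute the segments and build $B$.
2. Find a sparse labeling of minimum value by dynamic programming on $B$.
3. Convert it to a solution as in Lemma 5.5 below.

### 5.2 Analysis of the algorithm

Let $S^*$ be the set of drivers in an optimal solution for the rounded cost, and let $\mathrm{OPT}=c(S^*)$. For $\lambda>0$, put
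$$V_\lambda=\{\mu:c_\mu\ge\lambda\},\qquad k_\lambda=|S^*\cap R(V_\lambda)|.$$
If $\mu\in V_\lambda$, then $A^*_\mu\subseteq V_\lambda$. So $V_\lambda$ is a disjoint union of complete subtrees of the segment tree, and its trips are served by its own drivers. In particular, $|R(V_\lambda)|\le(K+1)k_\lambda\le2Kk_\lambda$.

For any numbers $f_\mu$ we have
$$\sum_\mu c_\mu f_\mu=\int_0^\infty\sum_{\mu\in V_\lambda}f_\mu\,d\lambda,\qquad\text{and in particular}\qquad\mathrm{OPT}=\int_0^\infty k_\lambda\,d\lambda. \tag{5.1}$$
We can therefore bound a weighted loss by bounding the unweighted loss in every $V_\lambda$.

The first lemma is a form of linear grouping [8]. Let $\Theta$ be a set of small sizes that contains $1$ if there is any small size. For $y\ge0$, let $y^\Theta$ be obtained by lowering the size of each small unit to the nearest element of $\Theta$.

**Lemma 5.3.** *For every $y\ge0$ there are such a set $\Theta$ with $|\Theta|\le q+1$ and a vector $\hat y$ with*
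$$0\le\hat y\le y^\Theta,\qquad\hat y\preceq y,\qquad\operatorname{def}(y^\Theta-\hat y)\le\|y\|/q,\qquad\operatorname{def}(y-\hat y)\le\|y\|/q.$$

*Proof.* If there is no small size, take $\hat y=y$. Otherwise let $w$ be the number of small units of $y$. For $0\le j\le q$, let $\theta_j$ be the least small size $t$ with $y[t]\ge jw/q$. Put $\Theta=\{\theta_0,\dots,\theta_q\}$, and note that $\theta_0=1$.

If $\theta_{j-1}\le t<\theta_j$, then $y[t]\ge(j-1)w/q$. Also $y^\Theta[t]$ counts the units of $y$ of size below $\theta_j$, so it is at most $jw/q$. If $t\ge\theta_q$, then $y^\Theta[t]=y[t]=w$. By integrality, for every small $t$,
$$y[t]\le y^\Theta[t]\le y[t]+\lfloor w/q\rfloor.$$

Obtain $\hat y$ by deleting the $\lfloor w/q\rfloor$ smallest units of $y^\Theta$. Then $\hat y\preceq y\preceq y^\Theta$ and $\|y^\Theta-\hat y\|\le\|y\|/q$. Both deficit bounds follow. ∎

We call $\hat y$ the *compression* of $y$. Compressing all units at every segment would incur the loss up to $h$ times. The next proof follows a binary counter, so that the loss is incurred only $J+1$ times.

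**Lemma 5.4.** *There is a sparse labeling of value at most $(1+7\varepsilon K)\mathrm{OPT}$.*

*Proof.* **Step 1: simplifying an optimal solution.** A *group* is a nonempty set $\sigma(i)\cap R(\mu)$ with $\mu\ne\mathrm{node}(i)$. Among the solutions with drivers $S^*$, take one with the fewest groups.

View the groups as the edges of a bipartite graph on drivers and nodes. This graph is a forest. Otherwise, alternately increase and decrease the group sizes around a cycle, by the same amount, until a group vanishes. Passengers at one node are interchangeable, every vehicle keeps its load, and no stop is added. This would give a solution with fewer groups.

For $i\in S^*$ put $a_i=|\sigma(i)\cap R(\mathrm{node}(i))|$, and for other trips put $a_i=0$. Let $r_\mu$ be the total size of the groups at $\mu$. These integers extend to integers $b_u$ satisfying (L3).

Round each group size down to $T$. Then delete every small group at a node with at least two groups. Represent each remaining group of size $t$ by $t$ units of size $t$. Let $p_i^*$ be the vector of the groups of driver $i$, with $p_i^*=0$ for $i\notin S^*$. Let $g_\mu^*$ be the vector of the groups at $\mu$. These vectors satisfy (L1) and (L2), since every node has either only large groups or one small group.

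The groups at nodes of $V_\lambda$ originally held at most $Kk_\lambda$ passengers, so rounding removes at most $\varepsilon Kk_\lambda$ of them. Suppose $f$ of these groups lie at nodes with at least two groups. They form a forest on at most $k_\lambda+f/2$ vertices, so $f\le2k_\lambda$. Deletion therefore removes at most $2\varepsilon Kk_\lambda$ further passengers. By (5.1), the leaves contribute at most
$$(1+2\varepsilon K)\mathrm{OPT}+3\varepsilon K\,\mathrm{OPT} \tag{5.2}$$
to the value.

For a segment $\pi$, put $g_\pi^*=\sum_{\mu\in\pi}g_\mu^*$. Let $Y_\pi$ be the vector of the remaining groups whose driver starts in $A^*_\pi$ and whose node is outside $A^*_\pi$. With $\pi'$ ranging over the children of $\pi$,
$$Y_\pi+g_\pi^*=\sum_{\pi'}Y_{\pi'}+\sum_{i\in R(\pi)}p_i^*. \tag{5.3}$$
Let $\mathrm{top}(\lambda)$ be the set of roots of the subtrees that form $V_\lambda$. Summing (5.3) over $\pi\subseteq V_\lambda$ gives
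$$\sum_{\pi\in\mathrm{top}(\lambda)}\|Y_\pi\|+\sum_{\pi\subseteq V_\lambda}\|g_\pi^*\|=\sum_{i\in R(V_\lambda)}\|p_i^*\|\le Kk_\lambda. \tag{5.4}$$
A group is counted in $Y_\pi+g_\pi^*$ only if its driver passes through $\pi$. So Lemma 5.1(b) gives
$$\sum_{\pi\subseteq V_\lambda}\big(\|Y_\pi\|+\|g_\pi^*\|\big)\le hKk_\lambda. \tag{5.5}$$

**Step 2: reducing the number of sizes.** We define the exit vectors starting from the root segment. The units of $x_\pi$ are kept in *registers* $0,\dots,J-1$, so that $x_\pi=\sum_jx_\pi^j$ with every $x_\pi^j\ge0$. We maintain three properties:

- $x_\pi\preceq Y_\pi$;
- each register uses at most $q+1$ small sizes;
- register $j$ is empty if bit $j$ of the depth of $\pi$ is zero.

At the root, all registers are empty. Suppose $x_\pi$ has been defined. Let $j(\pi)$ be the position of the lowest zero bit of its depth. The depth is at most $h-1\le2^J-2$, so $j(\pi)<J$.

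Apply Lemma 5.3 to $g_\pi^*$, obtaining $\Theta$ and $\hat g_\pi$. For $\mu\in\pi$, set $g_\mu=(g_\mu^*)^\Theta$. This preserves (L2) and the charges of the demand leaves. Put
$$y_\pi=\hat g_\pi+\sum_{j<j(\pi)}x_\pi^j,\qquad z_\pi=\hat y_\pi+\sum_{j>j(\pi)}x_\pi^j,$$
where $\hat y_\pi$ is the compression of $y_\pi$. In $z_\pi$, the units of $\hat y_\pi$ go into register $j(\pi)$, and the other units stay in their registers.

We have $z_\pi\preceq x_\pi+\hat g_\pi\preceq Y_\pi+g_\pi^*$. By (5.3) and Lemma 5.2(b), there are nonnegative vectors with
$$z_\pi=\sum_{\pi'}x_{\pi'}+\sum_{i\in R(\pi)}p_i,\qquad x_{\pi'}\preceq Y_{\pi'},\qquad p_i\preceq p_i^*.$$
Units keep their registers in this split, so the three properties hold for the children. By Lemma 5.2(c), the vectors $p_i$ satisfy (L1).

Label each inner vertex of $B$ that is not an exit vertex by the sum of the vectors at its children. Its charge is then zero. Every vector in $B_\pi$ uses only large sizes, sizes in $\Theta$, and the sizes in $J$ registers (those of $x_\pi$ at the exit vertex, and those of $z_\pi$ elsewhere). So it has at most $N$ nonzero coordinates.

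The charge of the exit vertex of $\pi$ is
$$\operatorname{def}\big(x_\pi-z_\pi+(g_\pi^*)^\Theta\big)
=\operatorname{def}\big((y_\pi-\hat y_\pi)+((g_\pi^*)^\Theta-\hat g_\pi)\big)
\le\frac{\|y_\pi\|+\|g_\pi^*\|}{q}.$$
To sum these charges, fix $j$ and put $e_\pi=\sum_{j'<j}\|x_\pi^{j'}\|$. We claim that
$$\sum_{\pi'}e_{\pi'}+\mathbf 1[j(\pi)=j]\,\|y_\pi\|\le e_\pi+\|g_\pi^*\|. \tag{5.6}$$
If $j(\pi)<j$, the registers of $z_\pi$ below $j$ hold at most $e_\pi+\|\hat g_\pi\|$ units. If $j(\pi)\ge j$, they are empty. If $j(\pi)=j$, then also $\|y_\pi\|=e_\pi+\|\hat g_\pi\|$. Since $\|\hat g_\pi\|\le\|g_\pi^*\|$, the claim holds in all cases.

Sum (5.6) over $\pi\subseteq V_\lambda$. The terms $e_\pi$ cancel except for $\pi\in\mathrm{top}(\lambda)$, and $e_\pi\le\|Y_\pi\|$. By (5.4),
$$\sum_{\pi\subseteq V_\lambda,\ j(\pi)=j}\|y_\pi\|\le Kk_\lambda.$$
Summing over $j$ and using (5.4) again, the exit charges in $V_\lambda$ total at most $(J+1)Kk_\lambda/q=\varepsilon Kk_\lambda$. They contribute at most $\varepsilon K\,\mathrm{OPT}$ to the value.

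**Step 3: rounding the coordinates.** Every vector in $B_\pi$ other than $x_\pi$ is a part of $z_\pi$ minus a part of $(g_\pi^*)^\Theta$. Vertices in the same layer use disjoint parts. Also $\|x_\pi\|$ and $\|z_\pi\|$ are at most $\|Y_\pi\|+\|g_\pi^*\|\le l$. Hence all coordinates have absolute value at most $l$, and
$$\sum_{u\in B_\pi}\|x_u\|\le2H\big(\|Y_\pi\|+\|g_\pi^*\|\big).$$

Round the absolute value of every nonzero coordinate down to $Q(\eta)$, keeping its sign. This preserves (L1)–(L4) and makes the labeling sparse. Changing $x_u$, for $u\in B_\pi$, affects only the charges of $u$ and its parent. Each changes by at most $\eta\|x_u\|$ and has weight at most $c_\pi$ in the value. By (5.5) and (5.1), the value increases by at most
$$4\eta HhK\,\mathrm{OPT}=\varepsilon K\,\mathrm{OPT}.$$
Adding the contributions of Steps 2 and 3 to (5.2) proves the lemma. ∎

**Lemma 5.5.** *From a sparse labeling of value $F$, a solution of cost at most $F+2\varepsilon K\,\mathrm{OPT}$ can be computed in polynomial time.*

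*Proof.* Let $S_0=\{i:a_i\ge1\}$. Each $i\in S_0$ drives and takes $a_i-1$ passengers from its own node. By (L3), this is possible and leaves $r_\mu$ trips waiting at each node $\mu$.

Call the units of $p_i$ the *seats* of $i$, located at $\mathrm{node}(i)$. Call the units of $g_\mu$ the *requests* at $\mu$, and give each of them weight $c_\mu$. We first match requests to seats, and then turn the matching into pick-ups.

**Step 1: matching across segments.** Let $\Delta_\pi$ be the total charge of the vertices of $B_\pi$ that are not leaves of $B$. By subadditivity,
$$\operatorname{def}\Big(x_\pi+\sum_{\mu\in\pi}g_\mu-\sum_{\pi'}x_{\pi'}-\sum_{i\in R(\pi)}p_i\Big)\le\Delta_\pi.$$
By (L4) and Lemma 5.2(a), we can match all but at most $\Delta_\pi$ units of $x_\pi+\sum_{\mu\in\pi}g_\mu$ to covering units of $\sum_{\pi'}x_{\pi'}+\sum_{i\in R(\pi)}p_i$.

Follow each request through these matchings. The resulting chains are disjoint. A chain starting in $\pi$ ends either at a covering seat in $A^*_\pi$, or at a unit left unmatched in a segment of cost at least $c_\pi$. Discard the requests of the second kind. Their total weight is at most $\sum_\pi c_\pi\Delta_\pi$.

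**Step 2: restoring the order within segments.** A request at $\mu$ can use only a seat in $A^*_\mu$, which Step 1 does not guarantee. Fix a size $t$. Form a bipartite graph on the remaining requests of size $t$ and the seats matched to them. Join a request at $\mu$ to all of these seats that lie in $A^*_\mu$. Each such seat covers the request.

Consider a node $\mu$ and a request in $A^*_\mu$ whose seat from Step 1 lies outside $A^*_\mu$. The segment $\pi$ of this request satisfies $A^*_\pi\not\subseteq A^*_\mu$. So $\pi$ contains $\mu$, and $\mu$ is not its last node. A node has no more requests than trips. By Lemma 5.1(c), there are thus at most $\gamma L_\mu$ such requests.

Let $X$ be any set of requests of the graph located in $V_\lambda$. Let $\mu_1,\dots,\mu_k$ be the nodes that hold a request of $X$ and have no path to another such node. The sets $A^*_{\mu_j}$ are disjoint, lie in $V_\lambda$, and contain all of $X$. Every seat of the graph in $A^*_{\mu_j}$ is a neighbor of $X$. Hence the number of neighbors of $X$ is at least
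$$|X|-\gamma\sum_jL_{\mu_j}\ge|X|-\gamma|R(V_\lambda)|.$$
By Hall's theorem, some matching misses at most $\gamma|R(V_\lambda)|\le2\gamma Kk_\lambda$ of the requests in $V_\lambda$.

The matchable sets of requests form a transversal matroid [6]. So the greedy algorithm, run in order of nonincreasing weight, attains this bound for every $\lambda$ at once. Do this for each size $t$; different sizes use disjoint sets of seats. By (5.1), the total weight lost is at most $2|T|\gamma K\,\mathrm{OPT}=2\varepsilon K\,\mathrm{OPT}$.

In the next two steps, there are variables $\xi_{i\mu}$ only for $i\in S_0$ with $\mathrm{node}(i)\in A^*_\mu$.

**Step 3: large requests.** Fix a large size $t$. Let $f_{i\mu}$ be the number of requests of size $t$ at $\mu$ that are matched to seats of $i$. Then $\xi_{i\mu}=f_{i\mu}/t$ satisfies
$$\xi\ge0,\qquad\sum_\mu\xi_{i\mu}\le\lceil p_{i,t}/t\rceil,\qquad\sum_i\xi_{i\mu}\le\lceil g_{\mu,t}/t\rceil.$$
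This bipartite $b$-matching polytope is integral. Take an integral point maximizing $\sum c_\mu\xi_{i\mu}$, and let $i$ collect $t\xi_{i\mu}$ waiting trips at $\mu$. No weight is lost.

Over all large sizes, at most $\operatorname{seat}(g_\mu)\le r_\mu$ trips are collected at $\mu$. The seats and stops used by $i$ are bounded by the large-size terms of $\operatorname{seat}(p_i)$ and $\operatorname{stop}(p_i)$.

**Step 4: small requests.** Consider the nodes with small requests. By (L2), nobody was collected there in Step 3. Maximize $\sum_{i,\mu}c_\mu m_\mu\xi_{i\mu}$ over nonnegative variables $\xi_{i\mu}$ and $\psi_\mu$ subject to
$$\psi_\mu+\sum_i\xi_{i\mu}=1,\qquad
\sum_\mu m_\mu\xi_{i\mu}\le\sum_{t\text{ small}}p_{i,t},\qquad
\sum_\mu\xi_{i\mu}\le\sum_{t\text{ small}}p_{i,t}/t.$$

Let $f_{i\mu}$ now count the small requests at $\mu$ matched to seats of $i$. Then $\xi_{i\mu}=f_{i\mu}/m_\mu$ gives a feasible point. For the first constraint, use $\|g_\mu\|\le m_\mu$. For the last, a seat of size $s$ matched to a request at $\mu$ has $s\le m_\mu$, so it contributes $1/m_\mu\le1/s$. The optimum of this program is therefore at least the weight of the matched small requests.

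Take a basic optimal solution. The columns of its positive variables are linearly independent. The columns belonging to nodes of $V_\lambda$ are nonzero only in the rows of those nodes and in two rows for each driver of $S_0\cap R(V_\lambda)$. Every node has at least one positive variable, counting $\psi_\mu$. So at most $2|S_0\cap R(V_\lambda)|$ nodes of $V_\lambda$ have more than one.

Collect nobody at the nodes with more than one positive variable. Since $m_\mu\le\varepsilon K$, (5.1) shows that this loses weight at most $2\varepsilon K\,c(S_0)$. At every other node, the positive variable equals one. If it is $\xi_{i\mu}$, let $i$ collect $m_\mu$ waiting trips at $\mu$. The seats and stops used by $i$ in this step are bounded by the small-size terms of $\operatorname{seat}(p_i)$ and $\operatorname{stop}(p_i)$.

Finally, let every trip that is still waiting drive alone. By (L1), the result is a solution. Its cost is at most
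$$c(S_0)+\sum_\mu c_\mu\big(r_\mu-\|g_\mu\|\big)+\sum_\pi c_\pi\Delta_\pi+2\varepsilon K\,\mathrm{OPT}+2\varepsilon K\,c(S_0)=F+2\varepsilon K\,\mathrm{OPT}.\qquad∎$$

**Theorem 5.1.** *Given a tree instance of the ridesharing problem with stop constraint and a monotone cost, of total size $M$, and $0<\varepsilon\le1$, a solution of cost at most $1+\varepsilon K$ times the minimum can be computed deterministically in time*
$$2^{O(\varepsilon^{-1}\log^3(2/\varepsilon))}\,M^{O(1)}.$$

*Proof.* First let $1/\varepsilon\ge2$ be an integer. By Lemmas 5.4 and 5.5 and the rounding of costs, Algorithm 2 has ratio at most
$$(1+9\varepsilon K)(1+2\varepsilon)\le1+20\varepsilon K.$$

For the running time, put $\Lambda=\log(\varepsilon^{-1}\log l)\ge1$. Each of $|T|$, $1/\gamma$, $h$, $H$, $1/\eta$ and $|Q(\eta)|$ is $2^{O(\Lambda)}$. Hence $J=O(\Lambda)$ and $N=O(\Lambda^2/\varepsilon)$. The number of possible sparse labels at a vertex is at most
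$$(l+1)\big(1+2|T||Q(\eta)|\big)^N=l\cdot2^{O(\Lambda^3/\varepsilon)}.$$

Every rule and every charge involves only one vertex and its at most two children. So for each vertex and label, we can compute the least value of its subtree by trying all labels of the children. The total time is $2^{O(\Lambda^3/\varepsilon)}M^{O(1)}$.

If $\log l\le\varepsilon^{-2}$, then $\Lambda\le3\log(1/\varepsilon)$. Otherwise $1/\varepsilon<\sqrt{\log l}$, and $\Lambda^3/\varepsilon=O(\log l)$. The stated time bound holds in both cases. For a general $\varepsilon$, run the algorithm with parameter $1/\lceil20/\varepsilon\rceil$. ∎

**Corollary 5.1.** *On tree instances with $l\ge16$ trips, the number of drivers can be approximated in polynomial time within*
$$1+\frac{K(\log\log l)^3}{\log l},$$
*which is $O(K(\log\log K)^3/\log K)$ as $K\to\infty$. If the preferred paths are consistent, the same holds for the total travel distance.*

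*Proof.* Apply Theorem 5.1 with $\varepsilon=\min\{1,(\log\log l)^3/\log l\}$. Then $\varepsilon^{-1}\log^3(2/\varepsilon)=O(\log l)$, so the time is polynomial. The bound in terms of $K$ follows because $K<l$ and $(\log\log x)^3/\log x$ is eventually decreasing. ∎

## 6 Conclusion

Under ETH, the best polynomial-time ratio for the number of drivers on tree instances is $K/\log K$, up to a power of $\log\log K$. The same holds for the total travel distance with consistent paths. For the number of drivers with arbitrary preferred paths, the best ratio is $\Theta(K)$ unless P = NP, and its leading constant is at most $1/e$. It remains open whether ratio $O(K/\log K)$ is achievable on tree instances, and what the best leading constant is in general. A ratio sublinear in $K$ on tree instances with a practical running time would also be of interest.
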